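# Tight Bounds on the Number of Relaxations Needed to Match the Best Branch and Bound Tree in Fixed Dimension, with Application to Ordinary Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Papamichail and Adjiman [J. Glob. Optim. **33**, 83–107] showed that their relaxation of problems with ordinary differential equations is monotone: its bound cannot deteriorate when the parameter box shrinks. Here, monotonicity alone is shown to be enough to compete with every branching strategy. Let the number $r$ of parameters be fixed and let branching points have $L$ binary digits. Let $T$ be the number of leaves of the smallest branch and bound tree, chosen with hindsight, that proves a given lower bound. A randomized algorithm is presented which, for any monotone bounding operation, proves the same bound with $O(TL)$ expected evaluations. Its bounds are always rigorous. For algorithms that see the problem only through the bounding operation, the order $TL$ is optimal when $2\le T\le 2^{L/2}$, and for $r\ge3$ no deterministic algorithm attains it. Only evaluations are counted, the implied constant is very large, and the certificate produced is a cover by boxes rather than a tree.

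**Key words:** Branch and bound, branching rules, complexity, global optimization, ordinary differential equations

## 1. Introduction

Nonconvex optimization problems with ordinary differential equations (ODEs) are usually solved to global optimality by spatial branch and bound (BB) in the space of the parameters (Horst and Tuy, 1996). Each node requires the integration of a bounding system and the solution of a convex problem, so the natural measure of effort is the number of relaxations solved. Relaxations have been constructed by Papamichail and Adjiman (2002), Singer and Barton (2006) and Scott and Barton (2013), among others.

In their convergence analysis, Papamichail and Adjiman (2005) showed that their bounds are monotone under subdivision and consistent. Such an analysis does not say how many relaxations are needed. This number can depend strongly on the branching decisions, whose effect is hard to predict when each bound is the output of an auxiliary dynamic system. The question studied here is whether an algorithm can do as well as if it had been told the best decisions in advance.

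Several lines of work bear on this question. Convergence orders and cluster estimates (Du and Kearfott, 1994; Schaber et al., 2019) describe the behaviour on small boxes, but make no comparison with the best tree. Speakman and Lee (2018) optimize a single branching step for trilinear monomials. For mixed-integer programs, Dey et al. (2024) compare strong branching with the smallest tree and show that it can be exponentially worse. For bounds obtained from function values and a Lipschitz constant, nearly optimal estimates for each instance are known (Hansen et al., 1991; Bachoc et al., 2021).

Two general techniques from computer science apply to any monotone bound. The search of Ehrenfeucht and Haussler (1989) competes with a tree of $T$ leaves in $n^{O(\log T)}$ steps when there are $n$ admissible cuts. The closest earlier work is the dyadic box covering of Abo Khamis et al. (2016). Transferred to the present setting, it gives $O(TL^{2r})$ evaluations for $r$ parameters and $L$ binary digits (Remark 7.1).

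In this paper, the question is settled up to a factor that depends only on $r$. A randomized algorithm is shown to need $O(TL)$ expected evaluations of any monotone bounding operation, which is the order of the number of bits needed to write down the best tree. For dynamic optimization with a known Lipschitz constant $\Lambda$, the algorithm competes with trees having arbitrary real branching points, at the price of a tolerance $\eta$ and a factor $O(\log(\Lambda/\eta))$.

For algorithms with access only to the bounds, three limitations are also proved. The factor $L$ is necessary for $2\le T\le2^{L/2}$. The constant must grow exponentially with $r$. Deterministic algorithms can require $\Omega(T(L/\log L)^{r-1})$ evaluations. These are results on complexity, and the algorithm is not proposed for practical use as it stands.

Section 2 defines the problem and the benchmark, and Section 3 describes the algorithm. Section 4 shows that the boxes from which the algorithm chooses approximate every small tree. Section 5 shows that the useful ones are found at linear cost. The main theorem is deduced in Section 6, and the lower bounds are proved in Section 7.

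## 2. Problem statement

After scaling, the parameters range over $P=[0,1]^r$. The motivating problem is

$$
\begin{aligned}
J^*=\min_{p\in P}\ \ & J(p):=\phi(x(t_0,p),\dots,x(t_{NS},p),p)\\
\text{s.t. }\ & \dot x=f(t,x,p),\quad x(t_0)=x_0(p),\\
& G(p):=\max_{i,j}\,g_{ij}(x(t_i,p),p)\le 0 .
\end{aligned}\tag{1}
$$

DEFINITION 2.1. Fix an integer $L\ge1$. A *box* is a product of closed intervals contained in $P$, with nonempty interior unless stated otherwise. A *grid box* has all its endpoints in $2^{-L}\mathbb Z$, and a *cell* is a grid box with all sides of length $2^{-L}$. A *tree* is a finite binary tree of boxes with root $P$, in which the two children of a node are obtained by cutting it with a hyperplane $p_i=c$. A *grid tree* consists of grid boxes.

DEFINITION 2.2. A *bounding operation* assigns a value $\beta(B)\in[-\infty,+\infty]$ to each grid box. It is *monotone* if $B'\subseteq B$ implies $\beta(B')\ge\beta(B)$. It is *valid* if $\beta(B)\le J(p)$ for all feasible $p\in B$. The least number of leaves of a grid tree with $\beta\ge\tau$ on every leaf is denoted by $T(\tau)$, with $T(\tau)=\infty$ if there is no such tree.

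If $\beta$ is monotone, a BB algorithm that branches on the grid needs at least $T(\tau)$ nodes to reach the lower bound $\tau$, whatever its rules for selecting nodes, variables and branching points.

DEFINITION 2.3. At any moment, the bound *certified* by an algorithm is

$$
J^\ell=\min_{\text{cells }C}\ \max\{\beta(B):\ B\supseteq C,\ B\text{ has been evaluated}\},
$$

where $\max\emptyset=-\infty$.

If $\beta$ is valid, then $J^\ell\le J^*$ regardless of how the boxes were chosen. To *evaluate* a box $B$ that is not a grid box means to evaluate the smallest grid box $\hat B$ containing it, and $\beta(B)$ stands for $\beta(\hat B)$. This extension preserves monotonicity.

*Remark 2.1.* The main theorem assumes only that $\beta$ is monotone. For its application to problem (1), a tolerance $\eta>0$ is fixed and the following is assumed:

- The problem is feasible, and $J$ and $G$ are Lipschitz on $P$ in the max norm, with a known constant $\Lambda$.
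- A relaxation provides, for each possibly degenerate box $B$, a value $\rho(B)$ such that $\rho(B)\le J(p)$ for all $p\in B$ with $G(p)\le\eta$.
- $B'\subseteq B$ implies $\rho(B')\ge\rho(B)$.

*Remark 2.2.* The relaxation of Papamichail and Adjiman (2002), applied to the constraints $g_{ij}\le\eta$ and used with a constant scaling vector, has the last two properties. Monotonicity is Theorem 4.2 of Papamichail and Adjiman (2005). One sets $\rho=+\infty$ if the relaxation is infeasible, and $\rho=-\infty$ if the bounding system blows up.

The dynamic part of that theorem is the nesting of the state enclosures. The following argument for it also covers blow-up. It assumes that the interval extensions are locally Lipschitz in the endpoints, uniformly in $t$.

The $k$th lower endpoint of the enclosure $X(t)$ moves at the rate given by the interval lower bound of $f_k$ over $B$ and the $k$th lower face of $X(t)$. Upper endpoints are treated symmetrically. Let $X'$ be the enclosure for $B'\subseteq B$, and let $e(t)\ge0$ be the largest distance by which an endpoint of $X'(t)$ protrudes from $X(t)$. Clipping a face that attains $e(t)$ to $X(t)$ moves its endpoints by at most $e(t)$ and gives a subset of the corresponding face of $X(t)$. By inclusion isotonicity and the Lipschitz property, the right derivative of $e$ is at most a constant times $e$. Since $e(t_0)=0$, Gronwall's inequality gives $X'\subseteq X$ for as long as $X$ exists.

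## 3. Global optimization algorithm

The algorithm guesses a tree size $N$ and works in rounds. In each round a measure $\mu$ emphasizes the parts of $P$ that have been covered least often, and three quarters of its mass are covered using $O(N)$ evaluations. The boxes are drawn from a hierarchy of $O(N^{1.1})$ candidates. Since not all of them can be evaluated, a part of the hierarchy is abandoned as soon as it stops covering new mass.

The following constants are used:

$$
\theta=\frac1{80r},\qquad q=(r+1)^{80r},\qquad \kappa=q^{160r^2},\qquad n_0=400r\kappa^2,\qquad a=n_0^{2r}.
$$

They satisfy

$$
r\le q^{\theta},\qquad \kappa^\theta=q^{2r}\ge\max\{q^r,\ 5rq,\ 10^6r^2\},\qquad\kappa\ge2^{12800}.\tag{2}
$$

### 3.1. CONSTRUCTION OF THE CANDIDATE BOXES

Let $N>\kappa^2$, and let $\mu$ be a measure on $P$ with a positive density and $\mu(P)=N$. The $\mu$-measure of a set is called its *mass*.

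The *$n$ slabs* of a box $X$ in direction $i$ are the $n$ parts of equal mass into which $X$ is divided by hyperplanes $p_i=c$. The *$n$-net* of $X$ consists of all subboxes whose facets lie on such hyperplanes or on the boundary of $X$. It has at most $n^{2r}$ members.

Let $H\ge1$ be the least integer with $N^{1/2^H}\le\kappa^2$, and put $K_j=N^{1/2^{H-j}}$ for $0\le j\le H$. Then $K_H=N$, $K_j=K_{j-1}^2$ and $\kappa<K_0\le\kappa^2$. Consequently,

$$
K_0K_1\cdots K_{j-1}\le K_j,\qquad \sum_{j}K_j^{-b}\le2\kappa^{-\theta}\quad\text{for all }b\ge\theta.\tag{3}
$$

The *hierarchy* is a rooted structure whose nodes of level $j$ are boxes of mass at most $K_j$. Its root is $P$, at level $H$. For a node $v$ of level $j\ge1$, put $k=K_{j-1}$ and let $d$ be the largest integer with $(rq)^d\le k^{1-2\theta}$. The children of $v$ are obtained as follows.

1. Put $\mathcal S_0=\{v\}$. For $0\le i<d$, let $\mathcal S_{i+1}$ list the $q$ slabs, in each of the $r$ directions, of every member of $\mathcal S_i$.
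2. Put $n=\lceil4rk/q^d\rceil$. The children of $v$ are the boxes of mass at most $k$ in the $n$-nets of the members of $\mathcal S_d$.

Children may overlap. The *test boxes* of a node of level 0 are the members of its $n_0$-net, so there are at most $a$ of them. Repeated boxes are kept as distinct entries throughout. The construction requires no evaluation of $\beta$.

### 3.2. EXPLORATION OF THE CANDIDATE BOXES

A round maintains a family $\mathcal A$ of *accepted* test boxes, whose union is denoted by $A$. The *gain* of a call to the following procedure is the increase of $\mu(A)$ during the call.

**Explore$(v,\xi)$**, for a node $v$ of level $j$ and a threshold $\xi$:

- If $j=0$, evaluate all test boxes of $v$ and accept those with $\beta\ge\xi$.
- If $j\ge1$, repeatedly draw a child $w$ of $v$, uniformly and independently, and call Explore$(w,\xi)$. Such a call is *productive* if its gain is at least $K_{j-1}^{0.9}$. Return after $s_j=\lceil K_{j-1}^{0.4}\rceil$ consecutive unproductive calls.

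The bound to be proved is not known in advance, so thresholds are obtained by sampling.

**Round$(\mu,N)$:**

1. Construct the hierarchy and set $\mathcal A:=\emptyset$.
2. Draw $\sigma=\lceil100aN^{0.1}\rceil$ entries, uniformly and independently, from the list of all test boxes, and evaluate them. Their values and $+\infty$ are the *thresholds*.
3. For each threshold $\xi$, in decreasing order, call Explore$(P,\xi)$. If $\mu(A)\ge3N/4$ after the call, return $\{\hat B:B\in\mathcal A\}$.
4. If the thresholds are exhausted, evaluate $P$ and return $\{P\}$.

### 3.3. STRUCTURE OF THE ALGORITHM

**Step 1: Initialization.** Set $N:=2\kappa^2$.

**Step 2: Start of a stage.** If $N\ge2^{rL}$, evaluate all cells and terminate. Otherwise set $c(C):=0$ for every cell $C$.

**Step 3: Rounds.** Repeat the following $6rL$ times. Let $\mu$ have total mass $N$ and density proportional to $4^{-c(C)}$ on each cell $C$. Call Round$(\mu,N)$. Increase $c(C)$ by one for every cell contained in at least one returned box.

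**Step 4: Doubling.** Set $N:=2N$ and go to Step 2.

The algorithm may be interrupted at any time, for instance when $J^\ell$ is close enough to the value of a known feasible point. Step 3 is the reweighting scheme familiar from boosting (see Arora et al., 2012).

## 4. Approximation of an unknown tree

The hierarchy depends only on $\mu$. This section shows that it nevertheless contains an approximate copy of every tree with at most $N$ leaves, and that the copy occupies few nodes at each level. The first lemma uses a recursion on grids and slabs of the kind common in orthogonal range searching.

LEMMA 4.1. *Let $v$ be a node of level $j\ge1$ and let $k=K_{j-1}$. Then $v$ has between $1$ and $k^{1.1}$ children. Moreover, there is a set $V(v)$ of at most $k^{1-\theta}$ points such that every box $B\subseteq v$ of mass at most $k/2$ whose interior avoids $V(v)$ is contained in a child of $v$.*

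*Proof.* The maximality of $d$ and $rq\le q^{1+\theta}$ give

$$
q^{d+1}>k^{(1-2\theta)/(1+\theta)}\ge k^{1-3\theta}.
$$

Hence $n\le5rqk^{3\theta}\le k^{4\theta}$ by (2), and the number of children is at most $(rq)^dn^{2r}\le k^{1+8r\theta}=k^{1.1}$. A member of $\mathcal S_d$ has mass at most $k^2/q^d$, so each of its $n$ slabs in any direction has mass at most $k/(4r)$. In particular, children exist.

For each $X\in\mathcal S_i$ with $i<d$, put into $V(v)$ the $(q-1)^r$ points at which $r$ of its dividing hyperplanes, one for each direction, intersect. Then $|V(v)|\le q^r(rq)^d\le k^{1-\theta}$.

Suppose that $B\subseteq X\in\mathcal S_i$ with $i<d$. If the interior of $B$ met a dividing hyperplane of $X$ in every direction, it would contain a point of $V(v)$. Therefore $B$ lies in one slab of $X$. By induction, $B$ lies in a member of $\mathcal S_d$. Rounding $B$ outward to the $n$-net of that member adds parts of at most $2r$ slabs. The result has mass at most $k/2+2r\cdot k/(4r)=k$ and is thus a child of $v$. □

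To use this lemma, the leaves of a possibly very unbalanced tree must be collected into groups that overlap little. The critical nodes in the next proof are those used in parallel tree contraction (Gazit et al., 1988). The *hull* of a set of leaves is the smallest box containing them.

LEMMA 4.2. *Consider a tree whose leaves have mass at most 1. For each $j=0,\dots,H$, its leaves can be partitioned into groups of level $j$ such that:*

1. *there is one group of level $H$, and each group of level $j<H$ is contained in a group of level $j+1$;*
2. *there are at most $32rN/K_j$ groups of level $j$;*
3. *for $j<H$, the hulls of the groups of level $j$ have mass at most $K_j/2$, and no point is interior to more than $2r$ of them.*

*Proof.* Groups are first constructed for a single scale $m\in[1,N]$. For a node $u$ of the tree, let $\nu(u)$ be the number of positive multiples of $m$ that are smaller than $\mu(u)$, so that

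$$
m\nu(u)<\mu(u)\le m(\nu(u)+1).
$$

Then $\nu=0$ on leaves, and $\nu(u)\ge\nu(u')+\nu(u'')$ if $u'$ and $u''$ are the children of $u$. Call $u$ *$m$-critical* if $\nu(u)>\max\{\nu(u'),\nu(u'')\}$. Equivalently, a multiple of $m$ lies in the interval $[\max\{\mu(u'),\mu(u'')\},\mu(u))$.

The subtree of $u$ contains no critical node if $\nu(u)=0$. Otherwise it contains at most $2\nu(u)-1$ of them, by induction:

- If both children have $\nu>0$, the count is at most $2\nu(u')+2\nu(u'')-1$.
- If only $u'$ has $\nu>0$, the count is at most $2\nu(u')-1$, plus one when $\nu(u)>\nu(u')$.
- If neither child has $\nu>0$, the count is one.

Deleting the critical nodes therefore leaves at most $4N/m$ connected components.

Consider a component with top node $u$. If $\nu(u)=0$, it is the whole subtree of $u$. Its leaves have total mass at most $m$, and they are taken as one group.

Suppose instead that $\nu(u)>0$. A noncritical node with $\nu>0$ has one child with the same value of $\nu$ and one with $\nu=0$. Following children of the first kind leads from $u$ to a first critical node $h$, called the *hole*, and $\nu(h)=\nu(u)$. The leaves of the component are those below $u$ but not below $h$. Their total mass is $\mu(u)-\mu(h)<m$. Each of them is separated from $h$ by the cut at their lowest common ancestor. Label the leaf by the direction of that cut and the side on which the leaf lies. The leaves of the component with a common label form a group, so there are at most $2r$ groups.

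Let $[h_i^L,h_i^U]$ be the $i$th side of $h$. The leaves with label $(i,\text{lower})$ lie in the box $u\cap\{p_i\le h_i^L\}$, whose interior avoids $h$. The upper labels are symmetric. Thus, in all cases, the hull of a group lies in the union of the leaves of its component. Each hull has mass at most $m$, and hulls from different components have disjoint interiors.

Now let $m$ be an integer multiple of $m'\ge1$. Every $m$-critical node is $m'$-critical, so each $m'$-component $\mathcal C'$ lies in an $m$-component $\mathcal C$. It is claimed that each group of $\mathcal C'$ lies in one group of $\mathcal C$. This is clear if $\mathcal C$ has no hole. Otherwise let $h$ be its hole, and let $z$ be the top node of $\mathcal C'$. Since $z\in\mathcal C$, the node $h$ is neither $z$ nor an ancestor of $z$. There are two cases.

- If $h$ is not below $z$, all leaves below $z$ are separated from $h$ by the same cut. They therefore have the same label in $\mathcal C$.
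- If $h$ is below $z$, then, being $m'$-critical, it is the hole of $\mathcal C'$ or lies below that hole. Each leaf of $\mathcal C'$ then has the same label in $\mathcal C$ as in $\mathcal C'$.

This proves the claim. Finally, for each level $j<H$, take for $m$ the power of two in $(K_j/4,K_j/2]$. There are at most $2r\cdot4N/m\le32rN/K_j$ groups, and the three properties follow. □

THEOREM 4.1. *Let $\beta$ be monotone and $T(\tau)\le N$. Then some nodes of the hierarchy can be marked, and some test boxes of marked nodes of level 0 can be selected as cores, so that:*

1. *the root and the parent of every other marked node are marked, and at most $32rN/K_j$ nodes of level $j$ are marked;*
2. *the cores have disjoint interiors, and each has mass at most 1 and satisfies $\beta\ge\tau$;*
3. *the cores have total mass at least $0.985N$.*

*Proof.* Take a grid tree with at most $N$ leaves and $\beta\ge\tau$ on each. Cut every leaf $B$ into $\lceil\mu(B)\rceil$ slabs. The new tree has at most $2N$ leaves, each of mass at most 1. By monotonicity, $\beta\ge\tau$ on every box inside one of these leaves. Form the groups of Lemma 4.2.

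Assign the group of level $H$ to the root. Suppose that a group of level $j\ge1$ has been assigned to a node $v$ containing its hull, and consider its subgroups of level $j-1$. Discard those whose hulls have a point of $V(v)$ in their interior. Assign each of the others to a child of $v$ containing its hull, as Lemma 4.1 permits. Mark the nodes that receive a group. Property 1 holds.

Put $k=K_{j-1}$. At a marked node of level $j$, at most $2rk^{1-\theta}$ groups are discarded, each of mass at most $k/2$. There are at most $32rN/k^2$ such nodes. By (2) and (3), the total mass discarded is at most

$$
32r^2N\sum_{j=1}^HK_{j-1}^{-\theta}\le 64r^2N\kappa^{-\theta}\le N/200 .
$$

Every remaining leaf $B$ lies in the node of level 0 to which its group is assigned. Its core is the largest test box of that node contained in $B$, if there is one. The part of $B$ outside the core, or all of $B$ if there is no core, lies in at most $2r$ slabs of mass at most $K_0/n_0\le1/(400r)$. The additional loss is therefore at most $2N/200=N/100$. Properties 2 and 3 follow. □

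## 5. Cost and reliability of a round

Two facts are established in this section. The cost of an exploration is paid for by its gain, apart from a sublinear overhead. Nevertheless, an exploration misses very little of the mass of the cores.

LEMMA 5.1. *A round makes at most $205a^2N$ evaluations.*

*Proof.* Define $a_0=a$, $\lambda_0=0$ and

$$
a_j=s_ja_{j-1},\qquad \lambda_j=\lambda_{j-1}+a_jK_{j-1}^{-0.9}.
$$

It is claimed that a call of level $j$ with gain $y$ makes at most $a_j+\lambda_jy$ evaluations. This is clear for $j=0$. For $j\ge1$, at most $yK_{j-1}^{-0.9}$ of its subcalls are productive, so there are at most $s_j(1+yK_{j-1}^{-0.9})$ subcalls. Their gains add up to $y$, and the claim follows by induction.

Since $s_j\le K_{j-1}^{0.41}$, relation (3) gives $a_j\le aK_j^{0.41}=aK_{j-1}^{0.82}$. Therefore $\lambda_H\le a\sum_jK_j^{-0.08}\le a$.

A round makes at most $\sigma+1\le102aN^{0.1}$ calls at the root, and their total gain is at most $N$. The number of evaluations is thus at most

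$$
(\sigma+1)+(\sigma+1)aN^{0.41}+aN\le205a^2N.\qquad\square
$$

LEMMA 5.2. *In the setting of Theorem 4.1, fix $\xi$ and let $E$ be the union of the cores with $\beta\ge\xi$. Whatever the family $\mathcal A$ is beforehand, after Explore$(P,\xi)$ one has $\mathbb E\,\mu(E\setminus A)\le N/200$.*

*Proof.* For a marked node $v$, let $E_v\subseteq v$ be the union of those cores with $\beta\ge\xi$ that belong to $v$ or to its descendants. Define $e_v=0$ at level 0. At level $j\ge1$, with $k=K_{j-1}$, define

$$
e_v=2k^{1.9}+\sum_{w\text{ marked child of }v}\left(e_w+2k^{0.9}\right).\tag{4}
$$

It is shown by induction that, for every initial $\mathcal A$, the expectation of $\mu(E_v\setminus A)$ after Explore$(v,\xi)$ is at most $e_v$. At level 0, all the cores forming $E_v$ are accepted.

Let $j\ge1$ and $\gamma=k^{0.9}$. At a given moment, call a marked child $w$ *active* if

$$
\mu(E_w\setminus A)>e_w+2\gamma .
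$$

As $A$ grows, the set of active children can only shrink. An active child satisfies $e_w+\gamma\le\mu(w)\le k$.

Suppose that an active child $w$ is explored. By the induction hypothesis and Markov's inequality, $\mu(E_w\setminus A)$ falls below $e_w+\gamma$ with probability at least

$$
\frac{\gamma}{e_w+\gamma}\ge k^{-0.1}.
$$

In that event the call is productive. The node $v$ has at most $k^{1.1}$ children. Hence, whenever at least $\gamma$ children are active, the next subcall is productive with conditional probability at least $k^{-0.2}k^{-0.1}=k^{-0.3}$.

Divide the subcalls into runs, a new run starting after each productive call. The gain is at most $\mu(v)\le k^2$, so there are at most $k^{1.1}+1$ runs. If the procedure returns with at least $\gamma$ active children, then some run consisted of $s_j$ unproductive calls, each begun with at least $\gamma$ active children. The probability of this is at most

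$$
(k^{1.1}+1)(1-k^{-0.3})^{s_j}\le(k^{1.1}+1)\exp(-k^{0.1})\le k^{-0.1}.
$$

This event contributes at most $k^2k^{-0.1}=k^{1.9}$ to the expectation of $\mu(E_v\setminus A)$. Outside it, the active children contribute at most $\gamma k=k^{1.9}$ in total, and each other marked child contributes at most $e_w+2\gamma$. The induction is complete.

Finally, (4) is summed over the marked nodes. Property 1 of Theorem 4.1, (2) and (3) give

$$
e_P\le\sum_{j=1}^H\left(\frac{32rN}{K_{j-1}^2}\,2K_{j-1}^{1.9}+\frac{32rN}{K_{j-1}}\,2K_{j-1}^{0.9}\right)
=128rN\sum_{j=1}^HK_{j-1}^{-0.1}\le\frac N{200}.\qquad\square
$$

THEOREM 5.1. *A round always returns evaluated grid boxes that cover a mass of at least $3N/4$. If $\beta$ is monotone and $T(\tau)\le N$, then with probability at least $7/8$ all returned boxes satisfy $\beta\ge\tau$.*

*Proof.* The first statement holds by construction. For the second, fix cores as in Theorem 4.1. They do not depend on the random choices made in the round.

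Let $\xi$ be the least threshold with $\xi\ge\tau$. By Lemma 4.1 and (3), the number $M$ of test boxes is at most $aN^{1.1}$. List those with $\beta\ge\tau$ in nondecreasing order of $\beta$. If at least $i$ of them have $\beta<\xi$, then none of the first $i$ was sampled. The expected number of test boxes with $\tau\le\beta<\xi$ is therefore at most

$$
\sum_{i=1}^M\left(1-\frac iM\right)^\sigma\le\frac M{\sigma+1}\le\frac N{100}.
$$

Since each core has mass at most 1, the cores with $\beta<\xi$ have expected total mass at most $N/100$.

For the analysis, let the round continue through the threshold $\xi$ even if it would have returned earlier. Apply Lemma 5.2 conditionally on everything that precedes Explore$(P,\xi)$. After that call,

$$
\mathbb E\,\mu(P\setminus A)\le0.015N+0.01N+0.005N=0.03N .
$$

By Markov's inequality, $\mu(A)\ge3N/4$ with probability at least $0.88$. In that event the actual round returns at the threshold $\xi$ or at a larger one, and every accepted box has $\beta\ge\tau$. □

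## 6. Complexity of the algorithm

The algorithm does not know $\tau$, so it cannot recognize the rounds that fail. The next lemma makes this unnecessary.

LEMMA 6.1. *At the end of Step 3, every cell has been covered in more than half of the rounds of the stage.*

*Proof.* The sum $\sum_C4^{-c(C)}$ starts at $2^{rL}$. In each round, terms that make up at least three quarters of the sum are divided by 4. The sum is thus multiplied by at most $7/16$. Since $(7/8)^6<1/2$, after $R=6rL$ rounds every cell satisfies

$$
4^{-c(C)}\le2^{rL}(7/16)^R<2^{-R}.
$$

Hence $c(C)>R/2$. □

THEOREM 6.1. *Let $\beta$ be any monotone bounding operation. For every $\tau$ with $T(\tau)<\infty$, the expected number of evaluations that the algorithm of Section 3 makes until $J^\ell\ge\tau$ is at most*

$$
C_r\,T(\tau)\,L,\qquad\text{where } C_r=7380\,r\,a^2\kappa^2=2^{O(r^4\log(r+1))}.
$$

*Proof.* Consider a stage with $T(\tau)\le N<2^{rL}$, and condition on all earlier stages. Call a round *bad* if it returns a box with $\beta<\tau$. By Theorem 5.1, the expected fraction of bad rounds is at most $1/8$. With probability at least $3/4$, fewer than half of the rounds are bad. By Lemma 6.1, each cell is then covered in a round that is not bad, so $J^\ell\ge\tau$. A stage with $N\ge2^{rL}$ always gives $J^\ell\ge\tau$, because monotonicity and $T(\tau)<\infty$ imply $\beta\ge\tau$ on all cells.

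By Lemma 5.1, a stage makes at most $1230\,ra^2LN$ evaluations. Let $N_1$ be the first term of the sequence $2\kappa^2,4\kappa^2,\dots$ that is at least $T(\tau)$. Then $N_1\le2\kappa^2T(\tau)$. The expected sum of $N$ over the stages begun before $J^\ell\ge\tau$ is at most

$$
2N_1+\sum_{i\ge1}4^{-i}\,2^iN_1=3N_1 .
$$

The stated bound follows. □

For dynamic optimization, the restriction of the competing tree to a grid can be removed. No continuity of the relaxation is needed for this.

COROLLARY 6.1. *Let problem (1) satisfy Remark 2.1, and let $L=\max\{1,\lceil\log_2(\Lambda/\eta)\rceil\}$. In both statements below, the tree may have arbitrary real branching points and is not known to the algorithm.*

1. *Suppose that a tree with $T$ leaves has $\rho\ge\tau$ on every leaf. Then $J^*\ge\tau-\eta$ can be certified with at most $C_rTL$ expected relaxations.*
2. *Suppose that in a tree with $T$ leaves, every leaf has either $\rho>J^*+\eta$ or all sides shorter than $2^{-L}$. Then a point with $G(p)\le\eta$ and $J(p)\le J^*+\eta$ can be found and certified with at most $C_rTL$ expected relaxations and simulations.*

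*Proof.* For a grid box $B$, let $B^\circ$ be the smallest, possibly degenerate, box that contains the centres of its cells. Put

$$
\beta(B)=\rho(B^\circ)-\eta .
$$

This operation is monotone. It is also valid: if $p\in B$ is feasible and $z$ is the centre of a cell of $B$ containing $p$, then $G(z)\le\eta$ and $J(p)\ge J(z)-\eta\ge\beta(B)$.

Pass all cell centres down the given tree, sending a centre that lies on a cut to the lower child. The cells whose centres reach a node form a grid box, unless there are none. Delete the empty nodes and contract the nodes left with one child. The result is a grid tree with at most $T$ leaves. For each of its leaves $B$, the box $B^\circ$ lies in a leaf of the given tree. In case 1 this shows that $T(\tau-\eta)\le T$, and Theorem 6.1 applies.

In case 2, the algorithm is run with the monotone operation $\beta^+$ that equals $+\infty$ on cells and $\beta$ on all other grid boxes. Whenever a cell is evaluated, the ODE is simulated at its centre. Let $J^u$ be the least objective value among the simulated centres with $G\le\eta$. The algorithm is stopped when $J^u<\infty$ and $J^\ell\ge J^u-\eta$, where $J^\ell$ refers to $\beta^+$.

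Let $C$ be a cell containing a global minimizer. At termination, some evaluated $B\supseteq C$ has $\beta^+(B)\ge J^u-\eta$. If $B=C$, the centre of $C$ has been simulated, so $J^u\le J^*+\eta$. Otherwise $J^*\ge\beta(B)\ge J^u-\eta$. The stopping test is thus correct.

Every leaf of the grid tree is a cell or has $\beta>J^*$. The least value $\tau$ of $\beta^+$ on these leaves therefore exceeds $J^*$. Once $J^\ell\ge\tau$, the validity of $\beta$ implies that $C$ itself has been evaluated. Then $J^u-\eta\le J^*<J^\ell$, and the test is met. Theorem 6.1 gives the count. □

*Remark 6.1.* Strong branching on the bound values has no comparable guarantee, even with a fixed look-ahead $d$. For an index $i$ and an integer $m>d$, consider

$$
\dot x_1=\sin(2^{m+1}\pi p_i),\qquad \dot x_2=-\sin(2^{m+1}\pi p_i),\qquad x(0)=0,\qquad J=x_1(1)+x_2(1).
$$

The state enclosures give the bound $-2$ if the $i$th side of the box is at least $2^{-m}$. They give at least $-1$ if that side is at most $2^{-m-3}$. With $L=m+3$ one has $T(-1)\le2^{m+3}$, so Theorem 6.1 gives $O(m2^m)$ evaluations.

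Now take any deterministic bisection rule that chooses the variable from the current box and the bounds of the boxes within $d$ further bisections. Consider the infinite tree that it generates when all bounds equal $-2$. Each of its $2^{r(m-d)}$ nodes of depth $r(m-d)$ has some side $i$ of length at least $2^{d-m}$. Such a node is also generated on instance $i$ before the bound $-1$ is reached. On one of the $r$ instances, the rule therefore needs at least $2^{r(m-d)}/r$ nodes.

*Remark 6.2.* The counters need not be stored cell by cell. They are constant on the product grid determined by the endpoints of the boxes returned in the stage. For fixed $r$, a stage can therefore be carried out with $(NL)^{O(r)}$ arithmetic operations in addition to the evaluations. No linear bound on this overhead is claimed.

## 7. Optimality of the complexity bound

In this section an algorithm learns about the problem only by evaluating grid boxes, and its task is to certify the bound 0. All operations used in the theorems are monotone, take the values $0$ and $-1$, and vanish on cells. They are thus valid, and exact on cells, for $J\equiv0$. Each is specified by saying where it vanishes.

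THEOREM 7.1. *Let $L\ge8$ and $2\le T\le2^{L/2}$. For every randomized algorithm there is a monotone operation with $T(0)\le T$ on which the expected number of evaluations is at least $TL/32$.*

*Proof.* Put $n=T-1$ and $M=\lfloor(2^L-1)/n\rfloor\ge2^{L/2}$. Choose $n$ disjoint sets of $M$ grid points in $(0,1)$, and draw one point $z_i$ uniformly and independently from each. Let $\beta(B)=0$ if no $z_i$ is interior to the first side of $B$. Cutting at these points shows that $T(0)\le T$.

Fix the random choices of the algorithm. Put $y=\frac12\log_2M-1\ge L/8$ and $Q=\lfloor ny\rfloor$. There are at most $2^Q$ sequences of answers with which the bound is first certified within $Q$ evaluations. For each such sequence, every $z_i$ must be among the at most $2Q$ endpoints of the first sides evaluated, since the cells adjacent to $z_i$ are covered. By the inequality of arithmetic and geometric means, at most $(2Q/n)^n$ tuples $(z_i)$ are compatible with the sequence.

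Since $y\le2^y$, the probability of success within $Q$ evaluations is at most

$$
\left(2^y\cdot2y/M\right)^n\le\left(2^{2y+1}/M\right)^n\le1/2 .
$$

The average cost is therefore at least $ny/2\ge TL/32$. Averaging over the random choices of the algorithm shows that some tuple attains this bound. □

THEOREM 7.2. *Let $L=1$ and let $r$ be a multiple of 8. For every randomized algorithm there is a monotone operation with $T(0)\le2^{r/8}$ on which the expected number of evaluations is at least $2^{r/4-2}$.*

*Proof.* A grid box is said to *fix* the coordinates in which its side has length $1/2$. Let $\beta_0$ vanish on the boxes that fix at least $r/4$ coordinates. Draw a set $I$ of $r/8$ coordinates uniformly, and let $\beta$ vanish in addition on the boxes that fix all of $I$. Then $T(0)\le2^{r/8}$.

Fix the random choices of the algorithm and consider its first $2^{r/4-1}$ evaluations on $\beta_0$. Those with value 0 have total volume at most $1/2$, so they do not certify the bound. A box that fixes fewer than $r/4$ coordinates fixes all of $I$ with probability at most $4^{-r/8}=2^{-r/4}$. With probability at least $1/2$, the run on $\beta$ therefore begins with the same evaluations and answers. Averaging completes the proof. □

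THEOREM 7.3. *For each $r\ge2$ there are a constant $c_r>0$ and pairs $(T,L)$, with $L$ arbitrarily large and $T\le2^{L/2}$, that have the following property. Every deterministic algorithm needs at least $c_rT(L/\log_2L)^{r-1}$ evaluations on some monotone operation with $T(0)\le T$.*

*Proof.* For $m\ge1$, let $Z$ be the set of vectors of $r$ nonnegative integers with sum $m$. Put

$$
h=\lfloor\log_2|Z|\rfloor\ge1,\qquad n=2^{hm},\qquad T=2n,\qquad L=2h(m+1).
$$

Let $\beta_0$ vanish on the boxes of volume at most $1/(2^hn)$. Run the algorithm on $\beta_0$ for at most $2^hn-1$ evaluations. The boxes with value 0 cannot yet cover $P$. Call the evaluated boxes with value $-1$ *rejected*.

For $z\in Z$, let $\Pi_z$ be the partition of $P$ into $n$ congruent grid boxes with sides $2^{-hz_i}$. A box that lies in a member of $\Pi_z$ and in a member of $\Pi_{z'}$, with $z'\ne z$, has volume at most

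$$
2^{-h\sum_i\max\{z_i,z_i'\}}\le1/(2^hn).
$$

Each rejected box thus fits into a member of at most one of these partitions. Since $|Z|\ge2^h$, there is a $z$ such that fewer than $n$ rejected boxes fit into members of $\Pi_z$.

Take a grid tree whose leaves form $\Pi_z$. While a rejected box lies in a leaf, cut that leaf with a grid hyperplane through the interior of the box. This is possible because a rejected box is not a cell. The process ends with at most $2n$ leaves. Let $\beta$ vanish where $\beta_0$ does, and also on all subboxes of these leaves. Then $T(0)\le T$, and $\beta$ agrees with $\beta_0$ on all evaluations made. On $\beta$ the algorithm therefore needs at least $2^hn=2^{h-1}T$ evaluations.

Finally, $2^h>|Z|/2\ge m^{r-1}/(2(r-1)!)$. Also $h\le(r-1)\log_2(m+1)\le(r-1)\log_2L$, whence $m\ge L/(4(r-1)\log_2L)$. The bound follows. □

For $r\ge3$, this lower bound exceeds every constant multiple of $TL$. Randomization is therefore essential in Theorem 6.1.

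*Remark 7.1.* A power of $L$ is enough for deterministic algorithms, by the dyadic technique of Abo Khamis et al. (2016). Repeatedly take a cell that attains $J^\ell$, and evaluate the $(L+1)^r$ products of dyadic intervals that contain it. Each leaf of a grid tree is a union of at most $(2L)^r$ such products. While $J^\ell<\tau$, every step evaluates a new one of these pieces of an optimal tree. Hence $(2L(L+1))^rT(\tau)$ evaluations suffice.

*Remark 7.2.* The operations of this section arise as state enclosures of ODEs, although contrived ones. For each interval between consecutive grid points, admit as an elementary function a smooth bump with range $[0,1]$ supported in that interval. For a grid box $D$ with $\beta(D)=-1$, let $\psi_D(p)$ be the product, over all coordinates, of the bumps of the first and the last interval in that side of $D$.

Since $D$ is not a cell, $\psi_D\equiv0$. However, its natural interval extension on a grid box $B$ is $[0,1]$ if $D\subseteq B$, and $[0,0]$ otherwise. For

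$$
\dot x=\prod_D\bigl(1-\psi_D(p)\bigr)-1,\qquad x(0)=0,
$$

the lower endpoint of the enclosure of $x(1)$ on $B$ is thus exactly $\beta(B)$.

*Remark 7.3.* Monotonicity cannot be omitted from Theorem 6.1. Let $r=1$, and let $\beta$ vanish only on cells and on $[0,z]$ and $[z,1]$, for a random grid point $z$. Then $T(0)\le2$. Each evaluation tests at most one value of $z$, and without finding $z$ all cells must be evaluated. The expected cost is therefore $\Omega(2^L)$.

## 8. Conclusions

Monotonicity of the bounding operation, established for dynamic problems as part of a convergence analysis, also determines how many relaxations are needed to compete with the best branching decisions. For a fixed number of parameters, one randomized algorithm proves every bound that a tree with $T$ leaves and $L$-digit branching points can prove, using $O(TL)$ expected evaluations. When only the bound values are available, this order is optimal for $2\le T\le2^{L/2}$, and it cannot be reached deterministically with three or more parameters.

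The constant obtained is far above the exponential lower bound of Theorem 7.2 and is too large for computation. It remains open whether it can be reduced to $2^{O(r)}$, whether the arithmetic overhead can be made nearly linear, and whether the same number of evaluations suffices when the certificate must itself be a tree.

## References

Abo Khamis, M., Ngo, H.Q., Ré, C. and Rudra, A. (2016), Joins via geometric resolutions: worst case and beyond, *ACM Transactions on Database Systems* 41(4), Article 22.

Arora, S., Hazan, E. and Kale, S. (2012), The multiplicative weights update method: a meta-algorithm and applications, *Theory of Computing* 8, 121–164.

Bachoc, F., Cesari, T. and Gerchinovitz, S. (2021), Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates, *Advances in Neural Information Processing Systems* 34.

Dey, S.S., Dubey, Y., Molinaro, M. and Shah, P. (2024), A theoretical and computational analysis of full strong-branching, *Mathematical Programming* 205, 303–336.

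Du, K. and Kearfott, R.B. (1994), The cluster problem in multivariate global optimization, *Journal of Global Optimization* 5, 253–265.

Ehrenfeucht, A. and Haussler, D. (1989), Learning decision trees from random examples, *Information and Computation* 82, 231–246.

Gazit, H., Miller, G.L. and Teng, S.-H. (1988), Optimal tree contraction in the EREW model. In: *Concurrent Computations: Algorithms, Architecture, and Technology*, Plenum, New York, pp. 139–156.

Hansen, P., Jaumard, B. and Lu, S.-H. (1991), On the number of iterations of Piyavskii's global optimization algorithm, *Mathematics of Operations Research* 16, 334–350.

Horst, R. and Tuy, H. (1996), *Global Optimization: Deterministic Approaches*, 3rd ed., Springer, Berlin.

Papamichail, I. and Adjiman, C.S. (2002), A rigorous global optimization algorithm for problems with ordinary differential equations, *Journal of Global Optimization* 24, 1–33.

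Papamichail, I. and Adjiman, C.S. (2005), Proof of convergence for a global optimization algorithm for problems with ordinary differential equations, *Journal of Global Optimization* 33, 83–107.

Schaber, S.D., Scott, J.K. and Barton, P.I. (2019), Convergence-order analysis for differential-inequalities-based bounds and relaxations of the solutions of ODEs, *Journal of Global Optimization* 73, 113–151.

Scott, J.K. and Barton, P.I. (2013), Improved relaxations for the parametric solutions of ODEs using differential inequalities, *Journal of Global Optimization* 57, 143–176.

Singer, A.B. and Barton, P.I. (2006), Global optimization with nonlinear ordinary differential equations, *Journal of Global Optimization* 34, 159–190.

Speakman, E. and Lee, J. (2018), On branching-point selection for trilinear monomials in spatial branch-and-bound: the hull relaxation, *Journal of Global Optimization* 72, 129–153.
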